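# Shortest Paths to Stability in Acyclic Topological Distance Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a topological distance game, agents occupy nodes of a graph and jump to empty nodes in order to raise their utility. If utilities are non-negative and the friendship graph is acyclic, these jumps always lead to a stable assignment. Bullinger and Suksompong conjectured that this can take exponentially many jumps even when the topology graph has a constant number of components. We prove the conjecture, and we determine how long convergence takes in this class under the *best* choice of jumps. If $m\ge1$ agents have a friend, then $3\cdot2^{m-1}-2$ jumps always suffice, and exactly this many are needed on some connected topology graph with $O(2^m)$ nodes. For every fixed $\varepsilon\in(0,1)$, at least $(2-\varepsilon)^n$ jumps can be needed with $n$ agents on a connected topology graph with only $O(n)$ nodes. Moreover, finding a stable assignment that is reachable from a given assignment is PSPACE-hard in this class.

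## 1 Introduction

You have just joined a company and would like a desk near your mentor. She in turn wants to sit near her team leader, who wants to sit near the director. Anyone may move to a free desk, but nobody can be asked to give one up. Since all wishes point up the hierarchy, the moving will stop at some point. Could an office manager make it stop soon by choosing who moves next, and where?

Such situations are modelled by the *topological distance games (TDGs)* of Bullinger and Suksompong (2024). Call a TDG *acyclic* if its utilities are non-negative and its friendship graph has no directed cycle. For acyclic TDGs, these authors showed that a jump stable assignment can be computed in polynomial time and that every sequence of beneficial jumps is finite (their Theorems 4.2 and 5.1). They also gave a sequence of at least $2^{(n-1)/2}$ jumps for $n$ agents on $n$ disjoint cliques (their Theorem 5.2). They conjectured that exponential length remains possible with a constant number of components.

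Their long sequence depends on a poor choice of jumps. Each of their cliques has room for everybody, so one best response per agent, from the top of the hierarchy downwards, already yields stability. In general, however, an agent may have to wait for a node held by someone below her. We determine how much this waiting can cost.

### 1.1 Our Results

All of our results concern acyclic TDGs and hold for every distance factor function. Let $m\le n-1$ be the number of agents who have a friend.

In Section 3, we show that for $m\ge1$, a simple priority rule reaches stability within $3\cdot2^{m-1}-2$ jumps, however large the topology graph is.

In Section 4, we prove that no rule has a better guarantee. For every $m\ge1$, we construct an instance that needs exactly $3\cdot2^{m-1}-2$ jumps. Its topology graph has diameter two, and there is never more than one beneficial jump to choose from. This instance has exponentially many nodes. We then obtain $(2-\varepsilon)^n$ unavoidable jumps with $O(n)$ nodes, again with diameter two, for every fixed $\varepsilon\in(0,1)$. This proves the conjecture with a single component, for all sequences of jumps at once, and with the best possible base.

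In Section 5, we show that it is PSPACE-hard to find a jump stable assignment that the agents can reach from a given one.

### 1.2 Related Work

Firstly, Deligkas et al. (2024) studied individual rationality in TDGs. Acyclic preferences also yield efficiently computable stable outcomes in distance preservation games (Aziz et al., 2025; Deligkas et al., 2026). These results concern outcomes computed from scratch. We know of no earlier progress on the conjecture.

Secondly, Apt et al. (2022, Theorem 18) showed that coordination games on weighted acyclic digraphs always have an improvement path to equilibrium of length at most $n-1$. There, any number of players may use the same strategy, whereas a node in a TDG holds only one agent. For additively separable hedonic games without an acyclicity assumption, Boehmer et al. (2023) proved that finding a shortest converging sequence is NP-hard, and Zech and Bullinger (2025) proved hardness of deciding convergence.

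Finally, our lower bounds establish what is called the *all-exp property* in local search. Schäffer and Yannakakis (1991) obtained this property, along with PSPACE-hardness of finding a reachable local optimum, through tight PLS-reductions. Problems solvable in polynomial time call for direct constructions, such as those of Kaznatcheev and Volgering (2026) and Heimann et al. (2026) for constraint problems. The idea of nesting gadgets so that each one repeatedly restarts the next is familiar from this literature. Our gadgets communicate by requests and acknowledgements, as in asynchronous circuits (Sutherland, 1989).

## 2 Preliminaries

A TDG has a set $N$ of $n$ agents, utilities $u_i(j)$ with $u_i(i)=0$, an undirected *topology graph* $G=(V,E)$, and a strictly decreasing *distance factor function* $f\colon\mathbb Z_{\ge1}\to\mathbb R_{>0}$. We set $f(\infty)=0$. An *assignment* is an injection $\lambda\colon N\to V$, and it gives agent $i$ the utility
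$$u_i(\lambda)=\sum_{j\ne i}f\big(d_G(\lambda(i),\lambda(j))\big)\,u_i(j).$$
A *beneficial jump* moves one agent to an empty node and strictly raises her utility. An assignment without a beneficial jump is *jump stable*.

Agent $j$ is a *friend* of $i$ if $u_i(j)>0$, in which case the *friendship graph* has the arc $(i,j)$. In an acyclic TDG, we call an agent *active* if she has a friend and *passive* otherwise. Passive agents never jump.

**Definition 2.1.** The dynamics from $\lambda$ is *forced* if every assignment reachable from $\lambda$ by beneficial jumps admits at most one beneficial jump.

Let $T(0)=0$ and $T(k)=3\cdot2^{k-1}-2$ for $k\ge1$. For $k\ge 1$, we have
$$T(k+1)=2T(k)+2\qquad\text{and}\qquad T(k)=1+2(k-1)+\sum_{l=0}^{k-1}T(l).\tag{1}$$

We describe our constructions in an auxiliary model. Write $v\sim v'$ for adjacency and $[P]\in\{0,1\}$ for the truth value of $P$.

**Definition 2.2.** A *score game* consists of a graph on a node set $W$ and an ordered set of agents. Each agent $j$ has a *domain* $D_j\subseteq W$, a *base score* $\sigma_j\colon D_j\to\mathbb Z_{\ge0}$, and a *weight* $w_j(i)\in\mathbb Z_{\ge0}$ for each earlier agent $i$. Agents occupy distinct nodes of their domains. The *score* of $v\in D_j$ for $j$ is
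$$\sigma_j(v)+\sum_i w_j(i)\,[v\sim\lambda(i)].$$
A beneficial jump takes an agent to an empty node of her domain with a strictly higher score.

We say that $j$ *observes* $i$ if $w_j(i)>0$. Unspecified weights and base scores are zero.

A family $\mathcal X$ of subsets of $W$ *supports* the game if every agent $j$ has a function $\tau_j=\sum_{X\in\mathcal X}c_{j,X}\mathbf 1_X$, with all $c_{j,X}\in\mathbb Z_{\ge0}$, such that

- $\tau_j-\sigma_j$ is constant on $D_j$, and
- $\tau_j(v)>\tau_j(v')+\sum_iw_j(i)$ for all $v\in D_j$ and $v'\in W\setminus D_j$.

The family of all singletons supports every score game.

**Lemma 2.3.** *Suppose that $\mathcal X$ supports a score game. By adding $|\mathcal X|+1$ nodes, each occupied by a new passive agent, one obtains an acyclic TDG whose topology graph has diameter at most two and which has the same beneficial jumps, for every $f$.*

*Proof.* For each $X\in\mathcal X$, add a node adjacent to the nodes of $X$, and let $j$ have utility $c_{j,X}$ for its occupant. Add one more node adjacent to all others. Set $u_j(i)=w_j(i)$ whenever $j$ observes $i$, and let all remaining utilities be zero. This TDG is acyclic.

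All distances between distinct nodes are $1$ or $2$. Hence the utility of $j$ at $v\in W$ is
$$f(2)\sum_{i\in N}u_j(i)+\big(f(1)-f(2)\big)\Big(\tau_j(v)+\sum_iw_j(i)\,[v\sim\lambda(i)]\Big).$$
So $j$ ranks the nodes of $D_j$ by their scores and strictly prefers each of them to every node of $W\setminus D_j$. The added nodes are never empty. ∎

## 3 Warm-Up: An Upper Bound

Order the agents of an acyclic TDG so that everyone comes after her friends. The *priority rule* selects the earliest agent who has a beneficial jump and moves her to an empty node that she likes best.

**Theorem 3.1.** *In an acyclic TDG with $m$ active agents, the priority rule reaches a jump stable assignment from every initial assignment within $T(m)$ jumps.*

*Proof.* A *segment* is a finite sequence of consecutive jumps made by the rule. We show by induction on $k$ that a segment in which at most $k$ different agents jump has length at most $T(k)$. This implies the theorem. The case $k=0$ is trivial.

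Let $i$ be the earliest agent in the order who jumps in the segment. Her friends do not move, so her utility at a node $v$ is a fixed number $\varphi(v)$ throughout the segment. By the rule,

$(\ast)$ just before another agent jumps, no empty node has a larger value of $\varphi$ than the node of $i$.

Consider a jump of $i$ that is not the first jump of the segment. The preceding jump is not hers, since that would have taken her to a best empty node and vacated a worse one. So it is made by another agent $j$, and by $(\ast)$, agent $i$ jumps to the node $v$ that $j$ has just left. Call these two jumps a *handover*.

Agent $j$ has not jumped earlier in the segment. Otherwise, $v$ was empty just before $j$ reached it. By $(\ast)$, the utility of $i$ was then at least $\varphi(v)$, and it has not decreased since. The jump of $i$ to $v$ would therefore not be beneficial.

Thus the handovers involve distinct agents $j_1,\dots,j_p$, listed in order of time, where $p\le k-1$. Delete the handovers, and delete the first jump of the segment if it is made by $i$. This leaves $p+1$ possibly empty segments, numbered $0,\dots,p$. Segment $q$ contains no jump by $i,j_{q+1},\dots,j_p$. By induction and (1), the total length is at most
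$$1+2p+\sum_{q=0}^{p}T(k-1-p+q)\le1+2(k-1)+\sum_{l=0}^{k-1}T(l)=T(k).\qquad∎$$

## 4 Lower Bounds

We begin by showing that Theorem 3.1 cannot be improved by even one jump.

**Theorem 4.1.** *For every distance factor function and every $m\ge1$, there is an acyclic TDG with $m$ active agents and an assignment from which the dynamics is forced and takes exactly $3\cdot2^{m-1}-2$ jumps. The game has $O(m^2)$ agents, and its topology graph has diameter two and $O(2^m)$ nodes.*

At a high level, we first write down a schedule of jumps for which the proof of Theorem 3.1 loses nothing. We then join two nodes whenever the schedule places consecutive agents on them. The main step is to show that these edges offer no shortcut.

Fix $M\ge2$ and agents $1,\dots,M$. For $i\le j$, define the sequence of jumps $\mathrm{Call}(i,j)$ recursively. If $i=j$, agent $i$ *opens*, meaning that she jumps to a newly created node. If $i<j$, the call has four steps:

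1. Execute $\mathrm{Call}(i,j-1)$.
2. Agent $j$ *yields*: she jumps to a newly created node.
3. Agent $i$ *claims*: she jumps to the node that $j$ has just left.
4. Execute $\mathrm{Call}(i+1,j)$.

A *run* is an execution of $\mathrm{Call}(1,M)$. It creates $2^M-1$ nodes. For $M=3$, a run starting on nodes $\alpha,\beta,\gamma$ looks as follows.

| Jumps made | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Agent 1 | $\alpha$ | $v_1$ | $v_1$ | $\beta$ | $\beta$ | $\beta$ | $\gamma$ | $\gamma$ | $\gamma$ | $\gamma$ | $\gamma$ |
| Agent 2 | $\beta$ | $\beta$ | $v_2$ | $v_2$ | $v_3$ | $v_3$ | $v_3$ | $v_5$ | $v_5$ | $v_4$ | $v_4$ |
| Agent 3 | $\gamma$ | $\gamma$ | $\gamma$ | $\gamma$ | $\gamma$ | $v_4$ | $v_4$ | $v_4$ | $v_6$ | $v_6$ | $v_7$ |

**Lemma 4.2.** *Every $\mathrm{Call}(i,j)$ has the following properties.*

(a) *It consists of $T(j-i+1)$ jumps, all by agents $i,\dots,j$. It begins with an opening of $i$ and ends with an opening of $j$.*

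(b) *After opening, agent $i$ visits exactly the nodes on which $i+1,\dots,j$ began the call, in this order. She claims each of them directly after its occupant's first jump in the call.*

(c) *Each of the agents $i+1,\dots,j$ jumps at least once, and only to nodes created during the call.*

*Proof.* We use induction on $j-i$, the case $i=j$ being clear. Part (a) follows from (1). Part (b) follows because $j$ does not move in Step 1 and $i$ does not move in Step 4. For (c), after Step 2 all of $i+1,\dots,j$ stand on nodes created during the call. In Step 4, they move only to new nodes or to nodes that one of them has left. ∎

The *schedule* is a doubly infinite sequence of runs, indexed by $r\in\mathbb Z$. In accordance with Lemma 4.2, agents $2,\dots,M$ begin run $r$ on the nodes created in run $r-1$ on which that run leaves them. Agent $1$ begins on the last node created in run $r-2$. A *moment* is a point in time between two consecutive jumps. We record three facts.

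- **(F1)** The successive occupants of a node have strictly decreasing indices. Between its first and last occupant, the node is empty only between a yield and the ensuing claim.
- **(F2)** For $j\ge2$, every opening of $j$ directly follows a claim of $j-1$. The yields of $j$ are exactly the jumps that directly follow an opening of $j-1$.
- **(F3)** Every node occupied during run $r$ was created in run $r-2$, $r-1$, or $r$.

Facts (F1) and (F3) follow from the definition. For (F2), the largest call that begins with a given opening of $j\ge2$ is Step 4 of some $\mathrm{Call}(j-1,k)$. Likewise, the largest call that ends with a given opening of $j-1<M$ is Step 1 of some $\mathrm{Call}(i,j)$. Conversely, every yield of $j$ follows an opening of $j-1$ by Lemma 4.2(a).

Declare two nodes *adjacent* if, at some moment, they are occupied by agents with consecutive indices.

**Lemma 4.3.** *Let $j\ge2$, and consider a moment at which agent $j-1$ is on node $p$. Suppose that $v$ is empty, is adjacent to $p$, and is occupied by $j$ at a later moment. Then the next jump takes $j$ to $v$.*

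*Proof.* Suppose first that $j$ reaches $v$ before $j-1$ leaves $p$. If she does so by opening or yielding, then by (F2) this jump directly follows a jump of $j-1$, so it must be the next jump.

Otherwise, she claims $v$ in Step 3 of some $\mathrm{Call}(j,k)$. This call directly follows a jump of $j-1$, so the present moment is not before its start. By Lemma 4.2(b), node $v$ is occupied from the start of the call until Step 2. As $v$ is empty now, the claim is the next jump.

Now suppose that $j-1$ leaves $p$ before $j$ reaches $v$. Let $t$ be a moment at which $p$ and $v$ are occupied by consecutive agents. We derive a contradiction in each of three cases.

*Case 1: $t$ is before $j-1$ reaches $p$.* Node $v$ was occupied at $t$, is empty now, and will be occupied by $j$. By (F1), the next jump is a claim of $v$ by some $i\ge j$. Since $j-1$ moves before $j$ reaches $v$, we have $i>j$.

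Along nested calls, the first argument grows from $1$ in steps of at most one. So this claim lies within some $\mathrm{Call}(j,k)$. By Lemma 4.2(c), node $v$ was created during that call, throughout which $j-1$ stays on $p$. Hence $v$ was created after $t$, a contradiction.

*Case 2: $j-1$ is on $p$ at $t$.* Agent $j$ has not yet reached $v$ at $t$. By (F1), the occupant of $v$ has an index larger than $j$, a contradiction.

*Case 3: $t$ is after $j-1$ leaves $p$.* At $t$, the occupant of $p$ has an index below $j-1$, so the occupant of $v$ has an index below $j$. Thus $j$ has both reached and left $v$. In particular, she jumps at least twice between the departure of $j-1$ from $p$ and $t$.

Since $p$ is occupied again, it is claimed from $j-1$ in Step 3 of some $\mathrm{Call}(i,j-1)$. As $j\le M$, this happens within Step 1 of some $\mathrm{Call}(s,j)$ with $s\le i<j-1$. Step 4 of that call begins with $\mathrm{Call}(s+1,j-1)$. Let $t'$ be the moment at which the latter ends. Between the departure and $t'$, agent $j$ jumps only once, so $t'<t$. By Lemma 4.2, the positions at $t'$ are as follows.

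- Agent $s$ is on the node that $j$ held at the time of the departure.
- Agents $s+2,\dots,j$ are on nodes created after the departure.
- Agent $s+1$ is on such a node as well, or on the node where $j-1$ began $\mathrm{Call}(s+1,j-1)$.
- No other agent has moved since the departure.

None of these nodes is $p$. Moreover, $t'$ follows an opening rather than a yield. By (F1), node $p$ stays empty from $t'$ on, a contradiction. ∎

*Proof of Theorem 4.1.* For $m=1$, apply Lemma 2.3 to one agent with two nodes of different base scores. For $m\ge2$, let $M=m$ and $Z=2^{M+1}>T(M)$. Take the graph induced by the $m+2^m-1$ nodes occupied during one fixed run.

Let $D_j$ consist of the nodes that $j$ occupies in this run. Her starting node has base score $0$, and the target of her $k$-th jump has base score $k$. Each $j\ge2$ observes $j-1$ with weight $Z$. We show that at every moment of the run, the next scheduled jump of the run is the only beneficial jump, and that there is none at the end.

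Agent $1$ benefits exactly from jumping to an empty node that she visits later in the run. By Lemma 4.2(b), this describes precisely the next scheduled jump, if that jump is hers.

The node of an agent $j\ge2$ is always adjacent to that of $j-1$. As $Z$ exceeds all base scores, she benefits from jumping to $v$ exactly if $v$ is empty, is visited by her later in the run, and is adjacent to $\lambda(j-1)$. By Lemma 4.3, only the next scheduled jump can satisfy these conditions. If that jump is hers, it does satisfy them, by the definition of adjacency.

Hence the dynamics is forced and has length $T(m)$. Finally, let $\tau_j$ equal $Z+1+\sigma_j$ on $D_j$ and $0$ elsewhere. For each $j$ and each of the $O(m)$ binary digits of $\tau_j$, take the set of nodes where this digit is $1$. These $O(m^2)$ sets support the game, and Lemma 2.3 completes the proof. ∎

The instance of Theorem 4.1 has about as many nodes as jumps, so it does not yet give a running time that is exponential in the size of the game. We now reuse nodes, at an arbitrarily small cost in the base.

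**Theorem 4.4.** *Fix $\varepsilon\in(0,1)$. For every distance factor function and all sufficiently large $n$, there is an acyclic TDG with $n$ agents and an assignment from which the dynamics is forced and takes at least $(2-\varepsilon)^n$ jumps. The topology graph has diameter two and $O_\varepsilon(n)$ nodes. Every agent has $O_\varepsilon(1)$ friends, and all utilities are integers bounded by $O_\varepsilon(1)$.*

The idea is to keep $M$ constant and make the schedule periodic. Whenever a middle agent $h$ opens, agent $h+1$ must wait for a complete execution of a smaller game before she yields.

Suppose that the domain of an agent consists of five nodes, indexed by $\mathbb Z_5$, which lie in no other domain. We call her a *signal* and call the index of her node her *state*. A signal *copies* another signal if she observes only that signal, with weight $1$, and the edges between their domains join the nodes of equal index.

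A *delay line of length $L$* is a score game whose first agent $I$ (the *input*) and last agent $O$ (the *output*) are distinct signals with base scores zero. It comes with placements $R_b$, for $b\in\mathbb Z_5$, of all agents except $I$, where $O$ has state $b$ in $R_b$. We require the following for every $b$. If $I$ has state $b$ and the others start from $R_{b-1}$, then the dynamics is forced and ends in $R_b$ after at least $L$ jumps. The last of these is the only jump of $O$.

An output that copies the input forms a delay line of length $1$.

Let $h=\lceil M/2\rceil<M$, and let $C$ be the number of openings of $h$ in a run. Such an opening is reached by descending through $M-1$ levels of the recursion and choosing Step 4 exactly $h-1$ times. Therefore
$$C=\binom{M-1}{h-1}\ge\frac{2^{M-1}}{M}.$$

**Lemma 4.5.** *A delay line of length $L$ can be extended to one of length $CL$ by adding a layer of $M+3$ agents and $5(2^M-1)+15$ nodes. The domains of the new agents consist of new nodes. These domains, the new base scores, and the values of the new weights depend only on $M$.*

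*Proof.* Let the given line have input $I'$, output $O'$, and placements $R'_b$. In the schedule, identify nodes created by corresponding jumps of runs that are congruent modulo $5$. This gives $5(2^M-1)$ *core nodes*. Two of them are adjacent if they have adjacent representatives. By (F3), simultaneously occupied nodes are never identified.

Add the *core agents* $1,\dots,M$ and three signals $I,A,O$. The agents are ordered as
$$I,\ A,\ 1,\dots,h,\ \text{the given line},\ h+1,\dots,M,\ O.$$
The domain of core agent $j$ consists of the targets of her jumps, and the target of her $k$-th jump in a run has base score $k$. This is well defined, because the schedule is invariant under shifting runs and no agent visits a node of the schedule twice.

Number the openings of $h$ consecutively, so that run $r$ contains the openings $(r-1)C+1,\dots,rC$. Let $Z=2^{M+1}$, and read all states and congruences modulo $5$. The remaining weights and edges are as follows.

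1. Signal $A$ copies $I$.
2. Agent $1$ observes $A$ with weight $Z$. Node $b$ of $A$ is joined to the targets of agent $1$ in runs $r\equiv b$.
3. Each core agent $j\ge2$ observes $I$ with weight $Z$ and $j-1$ with weight $2Z$. Node $b$ of $I$ is joined to the core nodes created in runs $r\equiv b$.
4. Signal $I'$ observes $h$ with weight $1$. Node $b$ of $I'$ is joined to the targets of the openings $c\equiv b$ of $h$.
5. Agent $h+1$ also observes $O'$ with weight $2Z$. Node $b$ of $O'$ is joined to all core nodes except the targets of the yields that directly follow the openings $c\equiv b+1$ of $h$.
6. Signal $O$ observes $M$ with weight $1$. Node $b$ of $O$ is joined to the target of the last jump of runs $r\equiv b$.

In $R_b$, the core agents stand as at the end of run $b$, signals $A$ and $O$ have state $b$, signal $I'$ has state $bC$, and the rest of the given line is in $R'_{bC}$.

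Let $I$ have state $r$, and start from $R_{r-1}$. We claim that the following sequence is forced. First, $A$ moves to state $r$. Next, the core agents execute run $r$, pausing after each opening $c$ of $h$. During this pause, $I'$ moves to state $c$, and then the given line passes from $R'_{c-1}$ to $R'_c$. Finally, $O$ moves to state $r$. We check the beneficial jumps of every agent along this sequence.

*Core agents $j\ge2$.* The current node of $j$ is adjacent to $\lambda(j-1)$. For $j=h+1$, it is also adjacent to $\lambda(O')$. Indeed, she stays on the target of the yield following opening $c$ only while $O'$ has state $c$ or $c+1$, and the missing edge belongs to state $c-1$.

The base score and the term for $I$ sum to less than $2Z$. A beneficial jump must therefore preserve these adjacencies and increase that sum. By Lemma 4.2(c), the sum equals $Z+k$ at her $k$-th target in run $r$. At all her other nodes, it is at most its value at her starting node, which is below $Z$. So her jump to $v$ is beneficial exactly if

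- $v$ is empty and is a later target of hers in run $r$,
- $v\sim\lambda(j-1)$, and
- $v\sim\lambda(O')$ in case $j=h+1$.

The identification of nodes does not affect the first two conditions. The target $v$ is created in run $r$, whereas by (F3), the occupied nodes and their neighbors in the schedule are created in runs $r-4,\dots,r+2$. No other representative of $v$ is created in these runs.

By Lemma 4.3, the first two conditions thus hold exactly when the next scheduled jump of run $r$ takes $j$ to $v$. For that jump, the third condition fails exactly during a pause, since each pause ends with the only jump that $O'$ makes in it.

*Agent $1$.* Before $A$ moves, agent $1$ is on her node of highest score. Afterwards, she benefits exactly from jumping to an empty later target in run $r$. By Lemma 4.2(b) and (F3), such a target exists exactly when the next scheduled jump of the run takes her there.

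*Signals $A$, $I'$, and $O$.* Signal $A$ has a beneficial jump only at the start. Signal $I'$ prefers state $c$ while $h$ stands on the target of opening $c$, and she is indifferent when $h$ is on no such target. Similarly, $O$ prefers state $r-1$ until $M$ first moves, is then indifferent, and prefers state $r$ after the last jump of the run. In each case, all non-preferred states have score zero. These signals therefore have exactly the claimed jumps.

*The remaining agents of the given line.* No new edge joins two old nodes, and no new agent enters an old node. Hence these agents behave as in the given line. They have no beneficial jump except after a jump of $I'$, when they perform their forced sequence.

The sequence is thus forced and ends in $R_r$. It contains $C$ pauses of at least $L$ jumps each, and its last jump is the only jump of $O$. ∎

*Proof of Theorem 4.4.* Choose $M$ so large that $C^{1/(M+4)}>2-\varepsilon$. Apply Lemma 4.5 to the two-agent delay line $\ell$ times. This gives a score game with $\ell(M+3)+2$ agents and a forced dynamics of length at least $C^\ell$.

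The node sets of the $\ell$ layers are copies of one set $U$ that depends only on $M$. Let $\mathcal X$ contain the node set of each layer, the set $X_u$ of all copies of $u$ for each $u\in U$, and the two domains of the initial line. Choose $K=O_M(1)$ larger than every base score and every agent's sum of weights. For an agent $j$ in a layer with node set $Y$, identify $D_j$ with a subset of $U$ and put
$$\tau_j=2K\cdot\mathbf 1_Y+\sum_{u\in D_j}\big(K+\sigma_j(u)\big)\mathbf 1_{X_u}.$$
This function equals $3K+\sigma_j$ on $D_j$ and is at most $2K$ elsewhere. For the two initial agents, use $\tau_j=K\cdot\mathbf 1_{D_j}$. Hence $\mathcal X$ supports the game.

Lemma 2.3 now gives a TDG with $\ell(M+4)+O_M(1)$ agents and $O_M(\ell)$ nodes. Its utilities and numbers of friends are $O_M(1)$. Given $n$, take $\ell$ as large as possible, and reach exactly $n$ agents by adding passive agents on nodes adjacent only to the universal node. The dynamics has length at least $C^{n/(M+4)-O_M(1)}$, which exceeds $(2-\varepsilon)^n$ for large $n$. ∎

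By Theorem 3.1, fewer than $2^n$ jumps always suffice, so the base $2$ is optimal.

## 5 Reachable Stable Assignments

A long dynamics might still have an outcome that is easy to predict. Our last result shows that no polynomial-time prediction is possible in general unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 5.1.** *For every distance factor function, it is PSPACE-hard to compute, given an acyclic TDG and an assignment, a jump stable assignment reachable from it by beneficial jumps. This holds even if the topology graph has diameter two and the dynamics is forced.*

We let the agents evaluate a quantified Boolean formula. Each variable has an agent who first tries the value $0$. Two later agents block her way to the value $1$, and they step aside only if the first attempt does not decide the quantifier.

*Proof.* Evaluating quantified Boolean formulas in conjunctive normal form is PSPACE-complete (Stockmeyer and Meyer, 1973; Garey and Johnson, 1979). Append universal variables that select a clause, existential variables that select one of its literals, and one unused variable. We may thus assume that the formula is $Q_1x_1\cdots Q_\ell x_\ell\,\psi$, where $\psi$ is given by a decision tree of polynomial size that does not read $x_\ell$. The tree reads the selectors and then the selected variable.

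**Construction.** For $k\le\ell$, *level $k$* has agents $a_k,b_k,c_k,o_k$ and its own nodes $p_0,p_1,p_2,p_3,y,z,\bot,0,1$. Level $\ell+1$ has an *evaluator* $g$ and an agent $o_{\ell+1}$ with her own nodes $\bot,0,1$. The order of the agents is
$$a_1,\dots,a_\ell,\ g,\ o_{\ell+1},\ b_\ell,c_\ell,o_\ell,\ \dots,\ b_1,c_1,o_1.$$
Agent $a_k$ *sets* $x_k=0$ when on $p_1$ and sets $x_k=1$ when on $p_3$. When she is on $p_0$ or $p_2$, the variable is *unset* and level $k+1$ is *idle*. Level $1$ is never idle.

Fix $k\le\ell$, omit the subscript $k$, and write $o'$ for $o_{k+1}$. Let $d=1$ if $Q_k=\exists$ and $d=0$ otherwise, and let $e=1-d$. Identifying agents with their positions, we specify the domains and scores as follows.

- For $a$, node $p_0$ has score $4[\text{level }k\text{ is idle}]$, and node $p_i$ has score $i$ for $i=1,2,3$.
- For $b$, node $p_2$ has score $[a\in\{p_0,p_1\}]+[o'=\bot]$, and node $y$ has score $1+[o'=e]$.
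- For $c$, node $p_3$ has score $2$, and node $z$ has score $2[b=y]+[o'=\bot]$.
- For $o$, node $\bot$ has score $[a\ne p_0]+[c=p_3]$, node $d$ has score $[a=p_1]+2[o'=d]$, and node $e$ has score $2[o'=e]$.

To implement a bracket in the score of $v$, join $v$ to the positions of the observed agent that make it true, and use its coefficient as the weight. Within a level, this gives the edges $p_2p_0$, $p_2p_1$, $zy$, $\bot p_1$, $\bot p_2$, $\bot p_3$, and $dp_1$. Each edge between two levels is relevant only to the agent for whom it was introduced. So the edges produce exactly the stated scores.

The evaluator has a *rest node* and one node for each leaf of the tree. She observes $a_1,\dots,a_{\ell-1}$ with weight $2$. For $k<\ell$, her nodes are joined to all of $p_0,\dots,p_3$ in level $k$, except that a leaf is not joined to a node whose setting of $x_k$ contradicts its branch. She observes $a_\ell$ with weight $1$. In level $\ell$, the rest node is joined to $p_0,p_2$, and the leaves are joined to $p_1,p_3$. Up to a common constant, her scores are
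$$[x_\ell\text{ unset}]\quad\text{at the rest node},\qquad[x_\ell\text{ set}]-2\cdot\#\{\text{contradicting settings}\}\quad\text{at a leaf}.$$
Agent $o_{\ell+1}$ observes $g$ with weight $1$. Her node $\bot$ is joined to the rest node, and her node $t\in\{0,1\}$ is joined to the leaves with label $t$.

Initially, every $a_k$ is on $p_0$, every $b_k$ on $p_2$, every $c_k$ on $p_3$, every $o_k$ on $\bot$, and $g$ on her rest node.

**Correctness.** Let *part $k$* consist of the levels $k,\dots,\ell+1$.

**Claim.** *With all agents outside part $k$ held fixed, the following statements hold.*

(i) *If part $k$ is in its initial position and level $k$ is idle, then the part has no beneficial jump.*

(ii) *If $x_1,\dots,x_{k-1}$ are set, then the dynamics of the part from its initial position is forced. Its last jump is the only jump of $o_k$ and takes her to the truth value of $Q_kx_k\cdots Q_\ell x_\ell\,\psi$.*

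(iii) *After (ii), unsetting any of $x_1,\dots,x_{k-2}$ creates no beneficial jump in the part. If $x_{k-1}$ is unset as well, then a forced dynamics restores the initial position of the part. Its last jump is the only jump of $o_k$.*

We use downward induction on $k$. Let $k=\ell+1$. In (i), both agents are on best nodes. In (ii), the rest node has score $0$, the unique consistent leaf has score $1$, and all other leaves have negative scores. So $g$ jumps to that leaf and $o_{\ell+1}$ follows. In (iii), this leaf keeps score $1$ until $x_\ell$ is unset. Then only the rest node is better, so $g$ returns and $o_{\ell+1}$ follows.

Now let $k\le\ell$. The table lists the positions in level $k$, the resulting scores, and the next event. "Evaluate" and "reset" refer to (ii) and (iii) for part $k+1$. During these events, the scores in level $k$ stay constant until the last jump. At all other times, part $k+1$ has no beneficial jump, by induction. We write $t$ for a truth value.

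| Row | $a,b,c$ | $o',o$ | $b$: $p_2,y$ | $c$: $p_3,z$ | $o$: $\bot,d,e$ | Next event |
|---|---|---|---|---|---|---|
| 1 | $p_0,p_2,p_3$ | $\bot,\bot$ | 2, 1 | 2, 1 | 1, 0, 0 | $a\to p_1$ |
| 2 | $p_1,p_2,p_3$ | $\bot,\bot$ | 2, 1 | 2, 1 | 2, 1, 0 | evaluate; row 3 or 4 |
| 3 | $p_1,p_2,p_3$ | $d,\bot$ | 1, 1 | 2, 0 | 2, 3, 0 | $o\to d$; stop |
| 4 | $p_1,p_2,p_3$ | $e,\bot$ | 1, 2 | 2, 0 | 2, 1, 2 | $b\to y$ |
| 5 | $p_1,y,p_3$ | $e,\bot$ | 1, 2 | 2, 2 | 2, 1, 2 | $a\to p_2$ |
| 6 | $p_2,y,p_3$ | $e,\bot$ | 0, 2 | 2, 2 | 2, 0, 2 | reset |
| 7 | $p_2,y,p_3$ | $\bot,\bot$ | 1, 1 | 2, 3 | 2, 0, 0 | $c\to z$ |
| 8 | $p_2,y,z$ | $\bot,\bot$ | 1, 1 | 2, 3 | 1, 0, 0 | $a\to p_3$ |
| 9 | $p_3,y,z$ | $\bot,\bot$ | 1, 1 | 2, 3 | 1, 0, 0 | evaluate |
| 10 | $p_3,y,z$ | $t,\bot$ | 0, ≥1 | 2, 2 | $1,2[t=d],2[t=e]$ | $o\to t$; stop |
| 11 | $p_0,p_2,p_3$ | $d,d$ | 1, 1 | 2, 0 | 1, 2, 0 | reset; row 15 |
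| 12 | $p_0,y,z$ | $t,t$ | 1, ≥1 | 2, 2 | $0,2[t=d],2[t=e]$ | reset |
| 13 | $p_0,y,z$ | $\bot,t$ | 2, 1 | 2, 3 | 0, 0, 0 | $b\to p_2$ |
| 14 | $p_0,p_2,z$ | $\bot,t$ | 2, 1 | 2, 1 | 0, 0, 0 | $c\to p_3$ |
| 15 | $p_0,p_2,p_3$ | $\bot,t$ | 2, 1 | 2, 1 | 1, 0, 0 | $o\to\bot$; stop |

If the level is idle, then $p_0$ is the best node for $a$, and row 1 gives (i).

If the level is not idle, then $a$ benefits exactly from jumping to an empty node $p_i$ of larger index. In each of rows 1–10, the listed event is therefore the only possible one. Agent $o$ ends on $d$ if $x_k=0$ gives the value $d$. Otherwise, she ends on the value given by $x_k=1$. This proves (ii).

When the level becomes idle after row 3 or row 10, the only beneficial jump is $a\to p_0$. It leads to row 11 or row 12, respectively, and the remaining rows prove (iii). This establishes the claim.

By (ii) for $k=1$, the dynamics of the whole game is forced and ends with $o_1$ on the truth value of the formula. Lemma 2.3, applied with the family of singletons, turns the game into an acyclic TDG in polynomial time. ∎

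## 6 Discussion

In acyclic TDGs, stable assignments are easy to construct, but they can be very far from a given assignment. The worst-case number of jumps needed is exactly $3\cdot2^{m-1}-2$ for $m\ge1$ active agents, and bases arbitrarily close to $2$ occur on connected topology graphs of linear size. The upper bound uses only that an agent's utility is determined by her own position and those of earlier agents. It therefore also holds for graphical distance preservation games with acyclic preferences.

Several questions remain. We attain the exact bound only with exponentially many nodes, and we do not know whether polynomially many suffice. Our topology graphs have a universal node, and it would be interesting to know whether exponentially many jumps can be unavoidable on paths or trees. The same question arises when utilities are binary or when every agent has at most one friend.
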